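\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ec}{e_{\mathrm{cal}}}
\newcommand{\dc}{d_{\mathrm{cal}}}
\newcommand{\et}{e_{\mathrm{train}}}
\newcommand{\Fh}{\widehat F}

\title{A Short Proof of the Coverage Bound for Split Conformal\\
Prediction Under Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split conformal prediction can miss its target coverage when the calibration and
test inputs are attacked with different strengths. Qian and Xing bound the gap by
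combining a quantile perturbation lemma, a quoted coverage theorem and a case
analysis. We give a short, self-contained proof that needs none of these. It
compares the two attacks at a common threshold, so the movement of the quantile
never has to be computed. We show that: (i) for large calibration sets, coverage
is linear to first order in the difference of the two strengths, with an explicit
slope; (ii) this gives the bound of Qian and Xing uniformly in the sample size,
subject to restrictions that counterexamples show cannot be dropped; and (iii) at
a fixed sample size, for exchangeable data without ties, their bound holds
exactly as printed.
\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns a trained classifier into a set predictor whose
coverage is close to a chosen level $1-\alpha$, provided that the calibration and
test data are exchangeable \citep{vovk2005}. An attack on the test inputs destroys
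this symmetry. One remedy is to attack the calibration inputs as well. The
defender must then choose a strength $a=\epsilon_{\mathrm{cal}}$ without knowing
the attacker's strength $b=\epsilon_{\mathrm{test}}$.

The main result of \citet[Theorem~1]{qian2025} measures the cost of a wrong
choice. For small $a$ and $b$, it states that the coverage $p(a,b)$ satisfies
\begin{equation}\label{eq:QX}
|p(a,b)-(1-\alpha)|\le \eta+\big((2b-a)G-ac\big)\,g(q)+o(a^2+b^2).
\end{equation}
Here $\eta=\et+\dc+\ec$ is a sampling error, $g$ is the density of the
true-class probability, $q$ is its population threshold, and $c$ is the mean
gradient norm at that threshold. The letter $G$ replaces their
$\|\nabla f_{x_{\mathrm{test}}}\|$. That quantity is random, whereas the left
side is a number. We therefore treat $G$ as a parameter, whose natural values are
$c$ and the supremum of the gradient norm.

In this paper, we prove \eqref{eq:QX} from dominated convergence and the
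intermediate value theorem. The original statement does not say whether its
remainder may depend on the calibration size $n$, and we treat both readings.
The results are these.
\begin{itemize}
\item We prove a sharper, signed estimate that is uniform in $n$: up to sampling
error, $p(a,b)=1-\alpha+c\,g(q)(a-b)$ to first order (Theorem~\ref{thm:main}).
\item We deduce \eqref{eq:QX}, uniformly in $n$, for $b\ge a$ and $G\ge c$
(Corollary~\ref{cor:QX}). For $G>c$ no remainder is needed. At $G=c$, the
remainder $o(a^2+b^2)$ needs either the Taylor expansion that Qian and Xing use
or a condition on the curvature. Dropping any of these restrictions makes the
uniform statement false (Section~\ref{sec:examples}).
\item For fixed $n$ and exchangeable data without ties, we prove \eqref{eq:QX}
with none of these restrictions (Proposition~\ref{prop:fixed}).
\end{itemize}

\section{Related Work}

\subsection{Conformal prediction under attack and distribution shift}

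\citet{gendler2022} enlarge conformal sets to withstand bounded attacks, and
\citet{massena2025} use held-out data to certify the coverage of unmodified sets.
The only argument for \eqref{eq:QX} that we know is that of \citet{qian2025}.
We refer throughout to their arXiv text; of the version listed at ICML 2026 we
have seen only the abstract.

Their argument quotes a two-sided coverage theorem of \citet{oliveira2024}. We do
not invoke that theorem, but we borrow its idea of trapping the empirical
threshold between two deterministic ones. Expressing a coverage gap as the
difference of two distribution functions at one threshold is also established
practice; see \citet{xu2025} and \citet{ramos2026}. \citet{xu2025} and
\citet{paul2026} bound the gap by a distance between the score laws. Such global
bounds do not identify the local coefficient $c\,g(q)$.

\subsection{Sensitivity of probabilities and quantiles}

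The derivative of a perturbed distribution function is a density times a
conditional mean. This fact underlies the quantile sensitivity formulas of
\citet{gourieroux2000} and \citet{hong2009}, and Lemma~1 of \citet{qian2025} is
a formula of that kind. Our first step is a finite-difference version of the same
fact, which we prove directly. The simplification comes from applying it between
the strengths $a$ and $b$, at the two trapping thresholds. This removes the
quantile expansion, the detour through the unattacked procedure, the case
distinction, and any need to differentiate $g$.

\section{Preliminaries}

\subsection{Split Conformal Prediction}

Fix a trained classifier, and let $f_y(x)$ be the probability that it gives to
label $y$ at input $x$. The score of a pair $(x,y)$ is $1-f_y(x)$. Given $n$
calibration scores, let $Q$ be the $k$-th smallest, where
$k=\lceil n(1-\alpha)\rceil$ and $0<\alpha<1$. The prediction set is
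$C(x)=\{y:1-f_y(x)\le Q\}$.

\begin{remark}
This is the empirical $(1-\alpha)$-quantile, which is the level used by
\citet{oliveira2024} and in the proof of \citet{qian2025}. The preliminaries of
the latter paper use the inflated rank $\lceil(n+1)(1-\alpha)\rceil$.
Appendix~\ref{app:inflated} shows that Corollary~\ref{cor:QX} also holds for that
rank when the data are exchangeable, $\alpha<1/2$ and $n$ is large. Without the
first two conditions we obtain it with $\eta+1/n$ in place of $\eta$.
\end{remark}

\subsection{Adversarial attacks}

Let $(X,Y)$ be a generic data point, and put
\[
U=f_Y(X),\qquad V=\|\nabla f_Y(X)\|_2,\qquad A=-\nabla f_Y(X)/V .
\]
Where $V=0$, let $A$ be a fixed unit vector. Thus $A$ is the normalized gradient
of a loss that decreases in $f_Y$. An attack of strength $s\ge0$ changes $U$ to
$U_s=f_Y(X+sA)$, and we write $F_s(t)=\PP(U_s\le t)$. We assume that $U$ has a
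density $g$. Define $q$ by $F_0(q)=\alpha$, so that $1-q$ is the
$(1-\alpha)$-quantile of the clean score. This is the threshold that Qian and
Xing denote by $Q_{1-\alpha}(f_y(x))$.

We take smoothness of $f$ to mean that its first two derivatives are bounded and
uniformly continuous within a fixed distance of the support of $X$. Every $C^2$
model on bounded inputs has this property. Then $V$ is bounded, and for small $s$
Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|U_s-(U-D_s)|\le r(s),\qquad D_s=sV-s^2W,
\end{equation}
with a bounded random variable $W$ and a deterministic $r(s)=O(s^2)$. One may
always take $W=0$. One may instead take $W=\frac12A^\top\nabla^2f_Y(X)A$, and
then $r(s)=o(s^2)$. Our proof works for any pair $(W,r)$ of this form. The
expansion written by Qian and Xing is the special case in which $W=0$ and
$r(s)=o(s^2)$ hold together.

\subsection{The Whole Pipeline}

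The $n$ calibration points are attacked with strength $a$, and $\Fh$ denotes the
empirical distribution function of their true-class probabilities after the
attack. The test point is attacked with strength $b$, and $T$ denotes its
true-class probability after the attack. The true label is missed exactly when at
least $k$ calibration values exceed $T$. Hence
\begin{equation}\label{eq:miss}
1-p(a,b)=\PP\big(\Fh(T)\le\alpha\big).
\end{equation}

\section{Main Results}

We first give the estimate that is uniform in the sample size and deduce
\eqref{eq:QX} from it. We then turn to a fixed sample size.

\subsection{Validity of Split CP uniformly in the sample size}

\begin{assumption}\label{as:sample}
There are $\ec,\dc,\et\in(0,1)$ such that, for every real $t$:
\begin{align*}
&\textbf{Calibration concentration:}&&
   \PP\big(|\Fh(t)-F_a(t)|>\ec\big)\le\dc;\\
&\textbf{Test-time stability:}&&
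   |\PP(T\le t)-F_b(t)|\le\et .
\end{align*}
\end{assumption}

This is Assumption~1 of \citet{qian2025}, applied to the scores that the pipeline
uses. For i.i.d.\ data it follows from the same assumption on clean scores,
because $n\Fh(t)$ is binomial and $F_0$ takes every value in $(0,1)$. In that
case Chebyshev's inequality also allows all three constants to be $n^{-1/3}$.

\begin{assumption}\label{as:density}
On an open interval $J$ containing $q$, the variable $U$ has a conditional
density $g(u\mid V,W)$. Almost surely, it is continuous at $q$ and bounded on $J$
by an integrable variable $B=B(V,W)$. Moreover,
\[
\kappa:=\EE\big[V\,g(q\mid V,W)\big]>0 .
\]
\end{assumption}

By Bayes' rule, $\kappa=c\,g(q)$, where $g(q)=\EE\,g(q\mid V,W)$ and
$c=\EE[V\mid U=q]$.

With $W=0$, Assumption~\ref{as:density} follows from the hypotheses of Lemma~1 of
\citet{qian2025}, on which their proof rests. They assume that $g(q)>0$ and that
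$(U,V)$ has a joint density $\pi$ that is continuous near the line $u=q$. As $V$
is bounded, for a short interval $J$ we can take
$\EE B\le\int\sup_{u\in J}\pi(u,v)\,dv<\infty$. Also
$\kappa=\int v\,\pi(q,v)\,dv>0$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:density} hold, and put $\rho(s)=r(s)\,\EE B$. For every
$\gamma>0$ there is $\delta_0>0$ such that, whenever Assumption~\ref{as:sample}
holds and $a,b,\ec\le\delta_0$,
\begin{equation}\label{eq:main}
\big|p(a,b)-(1-\alpha)+\kappa(b-a)\big|
\le\eta+\gamma|b-a|+\rho(a)+\rho(b).
\end{equation}
The number $\delta_0$ depends neither on $n$ nor on the dependence among the
sample points.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The idea is that calibration leaves
mass about $\alpha$ below its threshold under an attack of strength $a$, wherever
that threshold happens to lie. Changing the strength to $b$ moves a strip of
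width about $|b-a|V$ across the threshold. This strip has mass about
$\kappa|b-a|$. To first order, therefore, coverage rises with the calibration
attack at the same rate as it falls with the test attack.

\begin{corollary}[The bound of Qian and Xing]\label{cor:QX}
Let Assumptions~\ref{as:sample} and~\ref{as:density} hold. For sufficiently
small $a$, $b$ and $\ec$, uniformly in $n$,
\begin{equation}\label{eq:abs}
|p(a,b)-(1-\alpha)|\le\eta+2c\,g(q)\,|b-a|+\rho(a)+\rho(b).
\end{equation}
If also $b\ge a$, then:
\begin{enumerate}
\item for each $G>c$, inequality \eqref{eq:QX} holds with no remainder;
\item for $G=c$, inequality \eqref{eq:QX} holds if $r(s)=o(s^2)$, and it holds
with remainder $O(a^2+b^2)$ in any case.
\end{enumerate}
\end{corollary}

The deduction is in Appendix~\ref{app:cor}. When $(U,V)$ has the joint density
above, the law of $V$ given $U=q$ has no atoms, so $\sup V>c$. The first part
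thus covers $G=\sup V$ with $W=0$. Inequality \eqref{eq:abs} is \eqref{eq:QX} at
$G=c$ with an absolute value around the attack term, and in this form it extends
to $a>b$.

\subsection{Validity of Split CP at a fixed sample size}

If the remainder may depend on $n$, then no restriction on the order of $a$ and
$b$, on $G$, or on the size of $\ec$ is needed. Neither is
Assumption~\ref{as:density}.

\begin{proposition}\label{prop:fixed}
Fix $n$. Suppose that the calibration and test points are exchangeable copies of
$(X,Y)$, that their clean scores are almost surely distinct, and that
calibration concentration holds for the clean scores. Then, for any finite values
of $G$, $c$ and $g(q)$, inequality \eqref{eq:QX} holds with no remainder for all
sufficiently small $a$ and $b$. This is true for either choice of the rank $k$.
\end{proposition}

Appendix~\ref{app:fixed} contains the proof. The scores are automatically
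distinct for i.i.d.\ data. The proposition holds only because $\eta$ exceeds the
clean coverage error by a margin, which absorbs any sufficiently weak attack.
For this reason we regard Theorem~\ref{thm:main} as the substantive form of the
result.

\section{Examples}\label{sec:examples}

The following examples explain the restrictions in Corollary~\ref{cor:QX}. They
are not used in the proofs. In both, the data are i.i.d.\ and we let
$n\to\infty$ first, so that $\eta\to0$.

\begin{example}[The range of the parameters]
Take any model satisfying Assumption~\ref{as:density}. If $b=0<a$ and $G\ge0$,
the attack term in \eqref{eq:QX} is $-a(G+c)g(q)$. If $a=b>0$ and $G<c$, it is
$-a(c-G)g(q)$. In either case, a remainder uniform in $n$ would make the right
side of \eqref{eq:QX} negative for small $a$ and large $n$.
\end{example}

\begin{example}[The remainder at $G=c$]
Let $u$ and $v$ be independent, with smooth even densities that are positive
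exactly on $(-\frac14,\frac14)$ and $(-1,1)$, respectively. Put $U=\frac12+u$,
$V=3+v$ and $\alpha=\frac12$. For $j\ge2$ let $s_j=4^{-j}$. The events
\[
E_j=\big\{|v|\ge\tfrac12,\ |u-s_jv|\le s_j^2\big\}
\]
are disjoint, and $\PP(E_j)\ge C s_j^2$ for a constant $C>0$. Put
$w=-(u-s_jv)/s_j^2$ on $E_j$ and $w=0$ elsewhere, so that $|w|\le1$. Take two
classes, $Y=1$, and
\[
X=\Big(U,\ 0,\ \sqrt{V^2-1},\ \frac{wV^2}{V^2-1}\Big),\qquad
f_1(x)=x_1+x_2x_3+x_2^2x_4
\]
near the compact support of $X$. Extend $f_1$ smoothly with values in $(0,1)$.
The gradient at $X$ is $(1,X_3,0,0)$, of norm $V$, and substitution gives
$U_s=U-sV+s^2w$ for small $s$. Both the model and the joint density of $(U,V)$
are smooth, and Assumption~\ref{as:density} holds with $W=0$.

Now let $a=b=s_j$ with $j$ large, and put $\theta=\frac12-3s_j$. The variable
$U_a-\theta=u-s_jv+s_j^2w$ is odd in $(u,v)$ and vanishes on $E_j$. Hence
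\[
F_a(\theta)=\PP(U_a\ge\theta)\ge\tfrac12+\tfrac12Cs_j^2 .
\]
With probability tending to one, $\Fh(\theta)>\frac12$, and then every
$T\ge\theta$ is covered. Thus $\liminf_n p(a,a)\ge\frac12+\frac12Ca^2$. The
attack term vanishes at $G=c$ and $a=b$. So these smoothness conditions alone
cannot improve the uniform remainder from $O(a^2+b^2)$ to $o(a^2+b^2)$.
\end{example}

\section{Conclusion}

The coverage lost to a mismatch between the calibration and test attacks is the
mass of a thin strip at the conformal threshold. Measuring that strip directly
gives a short proof of the bound of Qian and Xing. It also gives the sign and the
exact first-order size of the gap.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1: the strip.}
Put $H_s(t)=\PP(U\le t+D_s)$. Take $t$ near $q$ and the strengths small, so that
all intervals below lie in $J$. By \eqref{eq:taylor}, the events $\{U_s\le t\}$
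and $\{U\le t+D_s\}$ both lie between the events $\{U\le t+D_s\pm r(s)\}$.
Given $(V,W)$, an interval of length $r(s)$ has probability at most $Br(s)$.
Therefore
\begin{equation}\label{eq:FH}
|F_s(t)-H_s(t)|\le\rho(s).
\end{equation}
Next, $D_b-D_a=(b-a)\big(V-(a+b)W\big)$. For $a\ne b$,
\[
\frac{H_b(t)-H_a(t)}{b-a}
=\EE\left[\frac1{b-a}\int_{t+D_a}^{t+D_b}g(u\mid V,W)\,du\right].
\]
The bracket is at most a constant times $B$ in absolute value. It tends almost
surely to $Vg(q\mid V,W)$ as $(a,b,t)\to(0,0,q)$. By dominated convergence, there
is $h>0$ such that \eqref{eq:FH} holds for $s=a,b$ and
\begin{equation}\label{eq:strip}
|H_b(t)-H_a(t)-\kappa(b-a)|\le\gamma|b-a|
\qquad\text{whenever }a,\ b,\ |t-q|\le h .
\end{equation}

\emph{Step 2: two thresholds.}
The density $g(u)=\EE\,g(u\mid V,W)$ is continuous and positive at $q$, so
$H_0(q-h)<\alpha<H_0(q+h)$. The function $H_a$ is continuous on $[q-h,q+h]$ and
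tends to $H_0$ there as $a\to0$. Take any $\lambda$ with
$\ec+\rho(a)<\lambda\le2\ec+\rho(a)$. If $\delta_0\le h$ is small enough, the
intermediate value theorem gives $t_\pm\in[q-h,q+h]$ with
\[
H_a(t_\pm)=\alpha\pm\lambda .
\]
By \eqref{eq:FH}, $F_a(t_-)<\alpha-\ec$ and $F_a(t_+)>\alpha+\ec$. So each of
the events $\{\Fh(t_-)\le\alpha\}$ and $\{\Fh(t_+)>\alpha\}$ has probability at
least $1-\dc$. On the first, $T\le t_-$ implies $\Fh(T)\le\alpha$. On the second,
$\Fh(T)\le\alpha$ implies $T\le t_+$. By \eqref{eq:miss} and test-time stability,
\[
F_b(t_-)-\dc-\et\ \le\ 1-p(a,b)\ \le\ F_b(t_+)+\dc+\et .
\]
By \eqref{eq:FH} and \eqref{eq:strip}, $F_b(t_\pm)$ is within
$\gamma|b-a|+\rho(b)$ of $\alpha\pm\lambda+\kappa(b-a)$. Letting
$\lambda\downarrow\ec+\rho(a)$ gives \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:QX}}\label{app:cor}

Taking $\gamma=\kappa$ in \eqref{eq:main} gives \eqref{eq:abs}. The attack term
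of \eqref{eq:QX} equals
\[
2\kappa(b-a)+(2b-a)(G-c)\,g(q).
\]
Let $b\ge a$. For $G=c$, the second summand vanishes and the claim is
\eqref{eq:abs}. For $G>c$, the second summand is at least $b(G-c)g(q)$, which
dominates $\rho(a)+\rho(b)=O(b^2)$ for small $b$. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Given $x\in(\ec,1)$, choose $t$ with $F_0(t)=x$. With probability at least
$1-nx$, no clean calibration value is at most $t$, and then the empirical
distribution function errs by more than $\ec$. Hence $\dc\ge1-nx$. Letting
$x\downarrow\ec$ gives $n\ec+\dc\ge1$, so $\eta\ge1/n$.

The rank of the clean test score is uniform, so $p(0,0)=k/(n+1)$. For either
choice of $k$, this is within $1/(n+1)$ of $1-\alpha$. Almost surely, all
sufficiently weak attacks preserve the order of the $n+1$ distinct scores. Thus
$p(a,b)\to p(0,0)$ as $a,b\to0$. The left side of \eqref{eq:QX} therefore tends
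to a limit at most $1/(n+1)$. The right side, without its remainder, tends to
$\eta\ge1/n$. \qed

\subsection{The inflated rank}\label{app:inflated}

Let $k=\lceil(n+1)(1-\alpha)\rceil$, with $Q=\infty$ if $k>n$, and let $n$ be
large. Put $j=\lfloor(n+1)\alpha\rfloor$. A miss now means $n\Fh(T)<j$. The
prediction set has grown, so the upper bound on $1-p(a,b)$ is unchanged. A miss
still occurs whenever $\Fh(T)\le\alpha-1/n$. Choosing $t_-$ with
$H_a(t_-)=\alpha-\lambda-1/n$ therefore proves Theorem~\ref{thm:main} and
Corollary~\ref{cor:QX} with $\eta+1/n$ in place of $\eta$.

Suppose now that the points are exchangeable copies of $(X,Y)$ and that
$\alpha<1/2$. Keep the original $t_-$ and put $N=n\Fh(t_-)$. Let $\xi$ be the
indicator that the test point, attacked with strength $a$, has true-class
probability at most $t_-$. Given $N+\xi=j+1$, exchangeability makes $\xi=1$ with
probability $(j+1)/(n+1)$, which is at most $1/2$ for large $n$. Hence
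$\PP(\xi=1,N=j)\le\PP(\xi=0,N=j+1)$. Since $j+1>n\alpha$,
\[
\PP(\xi=1,\ N\ge j)\le\PP(N\ge j+1)\le\dc .
\]
A miss occurs if $T\le t_-$ and $N<j$. Consequently,
\begin{align*}
1-p(a,b)&\ge\PP(U_a\le t_-,\ U_b\le t_-)-\dc\\
&\ge H_a(t_-)-\EE\left|\int_{t_-+D_a}^{t_-+D_b}g(u\mid V,W)\,du\right|
   -\rho(a)-\rho(b)-\dc .
\end{align*}
For small $h$, the dominated convergence argument of Step~1 bounds the
expectation by $2\kappa|b-a|$. Letting $\lambda\downarrow\ec+\rho(a)$ gives
\eqref{eq:abs} with the original $\eta$ and with $2\rho$ in place of $\rho$.
Both parts of Corollary~\ref{cor:QX} follow as before. \qed

\end{document}
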